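# Deterministic conservative paging by reference bits alone has unbounded anomaly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fornai and Iványi proved that FIFO can produce arbitrarily many times more page faults in a larger memory than in a smaller one. We prove the same for every deterministic demand paging algorithm that is conservative or marking and chooses the frame to be replaced using only the reference bits read at its faults. For memory sizes $m<M$ and $\rho=M/(M-m+1)$, the worst ratio is at least a constant times $\sqrt\rho$. For the marking algorithms of this kind it has the largest possible order, $\rho$. For CLOCK with $m\ge3$ it lies between $M/(M-m+3)$ and $\rho$. Thus for $m\ge 4$ CLOCK, unlike FIFO, has an anomaly however large $M$ is.

## 1 Introduction

Under LRU a larger memory never produces more page faults [7]. But LRU needs the order of the hits, and paging hardware usually records only which frames were hit. Under FIFO, which ignores the hits, a larger memory can be worse by an arbitrary factor [6]. We ask whether a better use of the reference bits can keep this factor bounded.

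Pages are positive integers, and a memory of $k$ frames starts empty. All algorithms are deterministic and use demand paging. At a fault the page is put into the first empty frame or, if there is none, into a frame chosen by the algorithm. Nothing else changes the memory.

Each frame has a reference bit, which is set by a hit in that frame. At each fault all bits are read and cleared. Let $B_i$ be the set of frames whose bits are found set at the $i$-th fault.

- A **bit algorithm** chooses the frame for the $i$-th fault as a function of $B_1,\dots,B_i$.
- A **bit algorithm with names** may also use the sequence of pages that caused these $i$ faults.

These functions are arbitrary, so time and storage are not limited. The **record** of a run consists of the sets $B_i$ read so far and the current bits. The **full record** also contains the pages that caused the faults.

Let $K$ be a positive integer. An algorithm with $k$ frames is **$K$-conservative** if it has at most $Ku$ faults during any contiguous substring containing $u\le k$ different pages. The two standard classes of paging algorithms, conservative and marking, have this property with $K\le2$ (Lemma 3).

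Throughout, $P$ manages a small memory of $m$ frames and $Q$ a large memory of $M>m$ frames. Their numbers of faults on a reference string $R$ are $f_P(R,m)$ and $f_Q(R,M)$. Put

$$d=M-m+1,\qquad \rho=\frac Md,\qquad \alpha(P,Q)=\sup_R\frac{f_Q(R,M)}{f_P(R,m)} .$$

If $P$ and $Q$ follow the same rule, then $\alpha$ is the worst **anomaly ratio** of that rule.

Our Main Theorem gives $\alpha(P,Q)\ge c_K\sqrt\rho$, with $c_K>0$ depending only on $K$, for every $K$-conservative bit algorithm $P$ and every bit algorithm with names $Q$. Here $Q$ may even be designed to imitate $P$. Section 3 treats CLOCK, Section 4 proves the Main Theorem, and Section 5 improves $\sqrt\rho$ to $\rho$ for two families.

All our lower bounds append blocks to an initial string indefinitely. If each block causes at most $A$ faults of $P$ and at least $B$ faults of $Q$, then $\alpha\ge B/A$. So the bounds remain valid if an additive constant is allowed. Referencing only new pages shows that $\alpha\ge1$.

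It is known that CLOCK has anomalies (see, e.g., [2]). Zheng and Yang [11] measured the anomalies of several algorithms on production traces. Reineke and Grund [8] studied fault ratios for particular pairs of algorithms. Cañones, Köpf and Reineke [4] compared the timing leakage of general algorithms, including those that ignore page names. We know of no earlier lower bound on the anomaly ratio for the whole class considered here.

## 2 Classical algorithms and results

**Theorem 1** [1] *FIFO has an anomaly for the sizes $m<M$ exactly when $M\le 2m-2$.*

**Theorem 2** [6] *If $M\ge4$ is even and $m=M-1$, then $\alpha(\mathrm{FIFO},\mathrm{FIFO})\ge M/2$.*

An algorithm with $k$ frames is *conservative* [10] if it has at most $k$ faults during any substring with at most $k$ different pages.

Cut a string greedily into maximal substrings with at most $k$ different pages, called *phases*. A page is *marked* if it has been referenced in the current phase. A *marking* algorithm [3] never evicts a marked page. A new phase begins exactly at a fault before which every frame has been hit or filled in the current phase. Hence bit algorithms can keep track of the marks. An example of a marking bit algorithm is one-bit LRU, which replaces the first unmarked frame.

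CLOCK [5] keeps its pages in a queue. Every reference, including the one that loads a page, gives the page a *flag*. At a fault in a full memory, CLOCK unflags the first page and moves it to the end as long as the first page is flagged. Then it evicts the first page and appends the new one. FIFO and CLOCK are bit algorithms.

The next two statements are standard [3, 9, 10]. We prove the forms we need.

**Lemma 3** *Conservative algorithms are 1-conservative, marking algorithms are 2-conservative, and CLOCK is conservative.*

**Proof.** Suppose a conservative algorithm has $F$ faults on a substring with $u\le k$ pages. Continuing the substring by $k-u$ new pages gives $F+k-u\le k$, so $F\le u$.

A substring with at most $k$ pages cannot contain the first references of two phases, so it meets at most two phases. A marking algorithm faults at most once on a page in each phase.

Suppose CLOCK loads $x$ and later evicts it. Meanwhile $x$ reaches the front at least twice. So each other page present at the eviction was either loaded after $x$ or moved at least twice since $x$ was loaded. In both cases it was referenced in this period. Together with $x$ and the page replacing it, these are $k+1$ pages. Hence no page faults twice in a substring with at most $k$ pages. □

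**Theorem 4** *If $Q$ is $K$-conservative, then $\alpha(P,Q)\le K\rho$ for every $P$.*

**Proof.** Let $R$ have $j$ phases for the size $M$, the last one with $u$ pages. Then $f_Q\le K((j-1)M+u)$. It suffices to show that $f_P\ge(j-1)d+u$, which is clear for $j=1$.

For $j\ge2$, $P$ has at least $M+1$ faults up to and including the first reference of phase 2. It has at least $d$ more up to and including the first reference of each later phase, and at least $u-m$ in the remainder. The sum is $(j-1)d+u$. □

## 3 Anomaly of CLOCK

Flagged pages are written with a star. If all pages are flagged, then a fault on $y$ acts as follows:

$$(x_1^*,\dots,x_k^*)\to(x_2,\dots,x_k,y^*).\tag{1}$$

Let $m=3$ and $M=6$, where FIFO has no anomaly. The string $(1,2,3,4,5,6,1,2,6,3,1)$ gives the queues $(1^*,2,3^*)$ and $(1^*,\dots,6^*)$. The block $(7,1,8,7,1,9,7,10,7,11,7)$ then causes 5 faults in the small memory and 6 in the large one. It leaves the queues $(7^*,10,11^*)$ and $(7^*,1^*,8^*,9^*,10^*,11^*)$, so a similar block can follow.

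In general let $g=m-2\ge1$. The memories are **ready** for $H=(h_1,\dots,h_g)$ if

- the large queue begins with $h_1,\dots,h_g$ and all its pages are flagged;
- the small queue is $(h_g^*,\dots,h_1^*,c,e^*)$ for some pages $c,e$.

**Lemma 5** *If $3\le m<M$, then some string makes the memories ready for $(1,\dots,g)$.*

**Proof.** Reference $1,\dots,M$. Afterwards we use only pages of $N=\{1,\dots,m+1\}$, so the large queue does not change. Reference missing pages of $N$ until the small memory is contained in $N$. This happens because CLOCK acts as FIFO while there are no hits.

Consider the list $(z,x_1,\dots,x_m)$ formed by the missing page of $N$ and the small queue. By (1), the references $x_1,\dots,x_m,z$ rotate it to $(x_1,\dots,x_m,z)$. If these are followed by $x_2,x_1$, the list becomes $(x_3,\dots,x_m,z,x_2,x_1)$. So we can rotate the list and exchange two neighbours, and therefore obtain every ordering of $N$.

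Ending with a rotation, we obtain the queue $(g,\dots,1,c,e^*)$. Finally we reference $1,\dots,g$. □

**Theorem 6** *Let $3\le m<M$, and let $t$ be the odd one of the numbers $M-m+2$ and $M-m+3$. Then*

$$\frac Mt\le\alpha(\mathrm{CLOCK},\mathrm{CLOCK})\le\frac M{M-m+1}.$$

*In particular, if $m\ge4$, then CLOCK has an anomaly for every $M>m$.*

**Proof.** The upper bound follows from Lemma 3 and Theorem 4.

Let the memories be ready for $H$. Take new pages $y_1,\dots,y_t$, except that $y_4=h_g$ if $t=M-m+3$ (in this case $t\ge5$). Put $H'=(y_1,h_1,\dots,h_{g-1})$ and append the block

$$y_1H\quad y_2y_1H\quad y_3H'\quad y_4H'\ \cdots\ y_tH'.$$

In the large memory $y_1$ evicts $h_1$ and removes the flags of all old pages. Then $h_1$ evicts $h_2$, and so on. The first copy of $H$ and the $M-g$ new pages together cause $M$ faults, which evict the old pages in order. All other references hit pages loaded in this block. At the end all pages are flagged and the queue begins with $H'$.

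In the small memory the first three parts of the block give, in turn,

$$(e^*,h_g^*,\dots,h_1^*,y_1^*),\quad (h_g^*,\dots,h_1^*,y_1^*,y_2^*),\quad (h_{g-1}^*,\dots,h_1^*,y_1^*,y_2,y_3^*).$$

The last queue has the form required for $H'$ and does not contain $h_g$. The next two parts, if present, give

$$(y_3^*,h_{g-1}^*,\dots,h_1^*,y_1^*,y_4^*),\quad (h_{g-1}^*,\dots,h_1^*,y_1^*,y_4,y_5^*),$$

and every further pair acts in the same way. Each part causes one fault. As $t$ is odd, the memories end ready for $H'$, and the construction can be repeated. □

## 4 Anomaly is unavoidable

In this section $P$ is a $K$-conservative bit algorithm and $Q$ is any bit algorithm with names.

As in [6], a prefix first arranges the pages of the small memory. Our prefix uses references that are faults for $P$ and hits for $Q$. Their order determines where $P$ stores the pages, but $Q$ cannot observe it. Later $Q$ cannot tell which pages $P$ has discarded. We exploit this by referencing pages that $Q$ lacks, as the adversary of [9] does.

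A **scan** is a sequence of consecutive references all of which are faults for $P$.

**Lemma 7** *Let the small memory be full. The frames $v_1,v_2,\dots$ replaced during a scan depend only on the record of $P$ at its start. For $1\le t\le m$, any $Kt+1$ consecutive terms contain at least $t$ different frames.*

**Proof.** The first fault reads the current bits and the later ones read the empty set. This proves the first assertion.

Suppose that $Kt+1$ consecutive faults replace at most $t-1$ frames. We may let each of them, after the first, reference the page just evicted. Then they form a substring with at most $t$ pages and $Kt+1$ faults, which is impossible. □

Put

$$q=25K^2,\qquad T=Km+1,\qquad w=\lfloor m/(12K)\rfloor,$$

and assume in Lemmas 8–13 that $m\ge2q$. Then $w\ge m/(24K)$, and so

$$qw\ge T,\qquad w/K-1\ge m/(2q).\tag{2}$$

Take any string after which both memories are full, and append one reference to each page of the large memory. Now all bits of $Q$ are set. Call this moment time 0.

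The scans in Lemmas 8–11 start at time 0, and time $t$ is the moment after $t$ references. They all have the same frame sequence $v_1,v_2,\dots$, in which any $T$ consecutive terms contain all frames.

Let $S_t$ and $L_t$ be the sets of pages in the small and the large memory. The **pool** is $L_t\setminus S_t$. Since $M>m$, it is nonempty and larger than $S_t\setminus L_t$. A reference to a page of the pool is called **quiet**.

**Lemma 8** *There is a scan of some length $a\le 3Km/2$ after which the pool has at least $2w$ pages.*

**Proof.** Let $n=\lfloor m/2\rfloor$. Fix different pages $y_1,\dots,y_n$ outside $S_0\cup L_0$, and fix a scan of $T$ quiet references. Let $X_j$ be the scan consisting of its first $j$ references followed by $y_1,\dots,y_n$.

The quiet references do not change the full record of $Q$, since its bits are already set. Hence the set $Z$ of pages of $L_0$ remaining in the large memory after $X_j$ does not depend on $j$. We have $|Z|\ge M-n\ge m/2$.

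The quiet scan replaces every frame, so each $z\in Z$ is outside the small memory at some time $i\le T$ of that scan. If $j\le i\le j+n$, then at time $j$ the page $z$ is either outside the small memory or in one of the frames $v_{j+1},\dots,v_i$. Therefore $z$ is in the pool after $X_j$.

As $3Kn\ge T$, at most $3K$ intervals $[j,j+n]$ with $j=0,n,2n,\dots$ cover $[0,T]$. One of the corresponding scans leaves at least $m/(6K)\ge2w$ pages in the pool. Its length is at most $3Kn$. □

The following algorithm continues a scan.

CONSTRUCTION ALGORITHM HIDE$(W,\tau,t)$.
*Input*: an ordered set $W$ of fewer than $m$ pages of the pool at time $\tau$; a time $t\ge\tau+|W|$.
*Output*: the references $\tau+1,\dots,t$ of the scan.
*Working variables*: a queue $F$; a page $x$.

```
1. F ← the pages of W in the given order
2. for i ← τ + 1 to t do
3.     if F is not empty
4.         then remove the first page of F and call it x
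5.         else x ← the least page of the pool
6.     reference x
7.     if the page evicted by P belongs to W
8.         then append it to F
```

**Lemma 9** *At time $t$ the following hold.*

*a) Permuting the order of $W$ only renames the pages of $W$ in the small memory by the same permutation. The contents of the other frames and the full record of $Q$ are unchanged.*

*b) The small memory holds at least $|W|/K-1$ pages of $W$. If $t\ge\tau+T$, it holds at least $|W|-1$.*

**Proof.** The queue $F$ always consists of the pages of $W$ outside the small memory. Hence all references are quiet, and line 5 chooses a page outside $W$. The frames $v_i$ are fixed, so the assertion about the small memory in a) follows by induction on $i$.

The first $|W|$ references run through $W$. Thus the set of pages referenced does not depend on the order. Since $Q$ has no fault, its full record does not depend on the order either.

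By Lemma 7 the first $|W|$ references fill at least $\lfloor(|W|-1)/K\rfloor\ge|W|/K-1$ frames with pages of $W$. The number of pages of $W$ in the small memory can decrease only when $F$ is empty, and then only from $|W|$ to $|W|-1$. Finally, $F$ is empty at some time before $\tau+T$, for otherwise all $m>|W|$ frames would hold pages of $W$ at time $\tau+T$. This proves b). □

Lemma 8 gives a large pool at a time that we cannot choose. We next obtain one at a prescribed time.

**Lemma 10** *For every $\tau\ge a+2w+T$ there is a scan of length $\tau$ after which the pool has at least $w$ pages.*

**Proof.** Take the scan of Lemma 8 and a set $W$ of $2w$ pages of its final pool. For $a+2w\le j\le\tau$, continue by HIDE$(W,a,j)$. From then until time $\tau$, always reference the least page outside $W$ and both memories.

Let $\gamma(j)$ be the resulting value of $|W\cap S_\tau|$. It counts the frames outside $\{v_{j+1},\dots,v_\tau\}$ that hold a page of $W$ at time $j$. Hence $\gamma(j+1)\le\gamma(j)+1$. Lemma 7 gives $\gamma(a+2w)=0$, and Lemma 9b gives $\gamma(\tau)\ge2w-1$. So we can fix $j$ with $\gamma(j)=w$.

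By Lemma 9a, the references after time $j$ and the set $L_\tau$ do not depend on the order of $W$, whereas $W\cap S_\tau$ can be made any $w$-element subset of $W$.

If $|W\cap L_\tau|\ge w$, choose the order so that $W\setminus S_\tau\subseteq L_\tau$. Otherwise choose it so that $W\cap S_\tau$ is disjoint from $L_\tau$, which gives $|S_\tau\setminus L_\tau|\ge w$. In both cases the pool has at least $w$ pages. □

A family of strings **hides** a set $V$ of frames of the small memory if there is a set $U$ of $|V|$ pages with these properties.

- The family has one string for each bijection $\sigma:U\to V$. After this string every $x\in U$ is in the frame $\sigma(x)$.
- The contents of the other frames, the record of $P$ and the full record of $Q$ do not depend on $\sigma$.

**Lemma 11** *There are a number $s\le5Km$ and sets $V_1,\dots,V_q$ covering all $m$ frames such that each $V_j$ has at least $m/(2q)$ elements and is hidden by a family of scans of length $s$.*

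**Proof.** Let $s=a+2w+T+qw$. Then $s\le\frac{19}4Km+1\le5Km$.

For $1\le j\le q$ put $\tau_j=s-jw$. Take the scan of length $\tau_j$ from Lemma 10 and a set $W$ of $w$ pages of its final pool, and run HIDE$(W,\tau_j,s)$. Let $U=W\cap S_s$, and let $V_j$ be the set of frames holding $U$. By Lemma 9a, the permutations of $W$ that fix $W\setminus U$ pointwise give a family hiding $V_j$. Lemma 9b and (2) give the bound on $|V_j|$.

Since $qw\ge T$, the last replacement of any given frame occurs in one of the intervals $(\tau_j,\tau_j+w]$. In the $j$-th family this replacement loads a page of $W$, so the frame belongs to $V_j$. □

A **round** is a scan, possibly empty, followed by hits of $P$ that cover all $m$ frames.

**Lemma 12** *Let a family hide $V$, and let $V'$ be the set of frames of $V$ that a further scan of length $\ell\ge0$ would replace. Then a common round with a scan of length $\ell$ can be appended to a subfamily so that the resulting family hides $V\setminus V'$. If $|V'|\ge d$, the round can be chosen to cause at least $|V\setminus V'|$ faults of $Q$.*

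**Proof.** Reference, $\ell$ times, the least page outside $U$ and both memories. These pages do not depend on $\sigma$. Let $X$ be the union of $U$ and the resulting small memory. This set does not depend on $\sigma$ either, and $|X|=m+|V'|$.

If $|V'|\ge d$, then $|X|>M$. In this case reference, $|U|-|V'|$ times, the least page of $X$ missing from the large memory. These are faults for $Q$, and they are the same for all $\sigma$.

In either case at least $|V'|$ pages of $U$ have not been referenced in this round. Let $D$ consist of $|V'|$ of them. Keep only those $\sigma$ that extend one fixed bijection $D\to V'$. For these, the small memory after the scan is $X\setminus D$, so all references after the scan were hits for $P$.

Finish by referencing the pages of $X\setminus D$ in increasing order. All bits of $P$ are now set, so its record is the same for all remaining $\sigma$. The same holds for the full record of $Q$, because we appended a common string. Every bijection $U\setminus D\to V\setminus V'$ still occurs. □

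The record of $P$ after a round depends only on its previous record and the length of the scan. The $q$ families of Lemma 11 all have the same record of $P$. We can therefore fix the lengths of the scans before choosing a family.

Let $b=qd$, and let $r$ be a positive integer with

$$rb\le m/(4q).\tag{3}$$

Round 0 starts at time $s$ and has an empty scan. For $1\le i\le r$, the scan of round $i$ stops as soon as it has replaced $b$ frames not replaced in rounds $1,\dots,i-1$. By Lemma 7 its length satisfies

$$\ell_i\le Kib+1.\tag{4}$$

**Lemma 13** *If (3) holds, then every string that fills both memories can be extended by a block causing at most $6KM+\ell_1+\dots+\ell_r$ faults of $P$ and at least $rm/(4q^2)$ faults of $Q$.*

**Proof.** In each round $i\ge1$, one of the sets $V_j$ contains at least $d$ of the $b$ newly replaced frames. Fix an index $j$ for which this happens in at least $r/q$ rounds.

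Start from the family hiding $V_j$ and apply Lemma 12 to rounds $0,\dots,r$. By (3) the hidden set always keeps at least $m/(2q)-rb\ge m/(4q)$ frames. So in at least $r/q$ rounds $Q$ has at least $m/(4q)$ faults.

Take any string of the final family. In the block, $P$ has at most $M$ faults before time 0, then $s\le5Km$ faults, and then $\ell_i$ faults in round $i$. □

**Main Theorem** *Let $P$ be a $K$-conservative bit algorithm with $m$ frames, and let $Q$ be any bit algorithm with names having $M>m$ frames. Then*

$$\alpha(P,Q)\ \ge\ \frac1{10^6K^7}\sqrt{\frac M{M-m+1}} .$$

*In particular, a bit algorithm that is conservative or marking at every memory size has unbounded anomaly ratio, already for $M=m+1$.*

**Proof.** If $\sqrt\rho<8q^2$, the right-hand side is less than 1 and there is nothing to prove. Otherwise $m\ge M/2=\rho d/2\ge2q$. Take $r=\lfloor\sqrt\rho\rfloor$. Then $rb\le\rho d/(8q)\le m/(4q)$, so (3) holds.

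By (4), $\ell_1+\dots+\ell_r\le2Kr^2b\le2KqM$. The block of Lemma 13 therefore causes at most $3KqM$ faults of $P$ and at least $M\sqrt\rho/(16q^2)$ faults of $Q$. Appending such blocks repeatedly gives

$$\alpha(P,Q)\ge\frac{\sqrt\rho}{48Kq^3}=\frac{\sqrt\rho}{750000\,K^7}.\qquad\square$$

## 5 Linear anomaly

Consider $m$ successive faults of a bit algorithm with a full memory of $m$ frames. Suppose the bits read are all set at the first fault, and either all set or all clear at each of the others. The algorithm is **rotating** if such faults always replace $m$ different frames.

FIFO is rotating. So is CLOCK, which replaces the frames in cyclic order in this situation by (1).

**Theorem 14** *If $P$ is a rotating $K$-conservative bit algorithm and $Q$ is any bit algorithm with names, then $\alpha(P,Q)\ge c'_K\rho$, where $c'_K>0$ depends only on $K$.*

**Proof.** We take $c'_K=1/(896Kq^4)$, so we may assume $\rho\ge8q^2$. Then $m\ge M/2\ge2q$. The number $r=\lfloor m/(4q^2d)\rfloor$ satisfies (3) and is at least $\rho/(16q^2)$.

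Since $P$ is rotating, $\ell_i=b$ for every $i$. So the block of Lemma 13 causes at most $7KM$ faults of $P$ and at least $\rho M/(128q^4)$ faults of $Q$. □

In the next theorem $P$ need not be a bit algorithm.

**Theorem 15** *If $P$ is any marking algorithm and $Q$ is any bit algorithm with names, then $\alpha(P,Q)\ge(\rho-1)/4$. Hence every marking bit algorithm, with or without names, has worst anomaly ratio between $(\rho-1)/4$ and $2\rho$.*

**Proof.** For $m\le2$ the lower bound is less than 1, so let $m\ge3$. We use only $M+1$ pages and start with both memories full. The small memory always lacks $d$ of these pages.

Let $z_0$ be the page missing from the large memory. Suppose that all bits of $Q$ were now set and that $z_0,z_1,\dots,z_{m-2}$ were referenced, where $z_{i+1}$ is the page that $Q$ evicts for $z_i$. Put $H=\{z_1,\dots,z_{m-2}\}\setminus\{z_0\}$.

To *fetch* $H$, reference all pages of $H$ that are in the small memory. If a page of $H$ is missing, reference one such page and start again. A fault during a fetch either begins a phase of $P$, which happens at most once, or evicts an unmarked page, which lies outside $H$. So a fetch causes at most $d+1$ faults and ends with all of $H$ present and marked.

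The block has four parts.

1. Reference each page of the large memory once, beginning with those in the small memory. This causes at most $d$ faults of $P$.
2. Fetch $H$.
3. If all pages of the small memory are marked, reference a page that is only in the large memory, and fetch $H$ again. This begins a phase and causes at most two faults. Afterwards at most $|H|+1\le m-1$ pages are marked.
4. Reference $z_0,\dots,z_{m-2}$.

Parts 1–3 are hits for $Q$ and only set all its bits. So $Q$ has $m-1$ faults in part 4.

Before part 4 all of $H$ is marked and some page of the small memory is unmarked. Hence $z_0$ does not evict a page of $H$, and $P$ has at most one fault in part 4.

In total $P$ has at most $2d+4\le4d$ faults, while $m-1=(\rho-1)d$. The upper bound follows from Lemma 3 and Theorem 4. □

## 6 Summary

The unbounded anomaly found in [6] is shared by all deterministic conservative and marking demand paging algorithms that decide by reference bits alone. Three familiar rules show the role of the assumptions.

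- LRU is conservative and has no anomaly, but it sees the order of the hits.
- The bit algorithm that always replaces the last frame has no anomaly, since its memory contents are nested as the size grows. For $k\ge2$ it is not $K$-conservative for any $K$.
- Flush-when-full ignores the hits, is 2-conservative, and has anomaly ratio at most $2M/m$, as counting phases shows. It evicts many pages at once, which our model excludes.

The order of the worst ratio is $\rho$ for CLOCK and for marking bit algorithms. For general $K$-conservative bit algorithms we have placed it only between $\sqrt\rho$ and $\rho$, and we have not optimized the constants.

We have also not settled the case in which a non-marking $P$ uses page names, for example through lists of recently evicted pages. Our results do not cover randomized algorithms.

## References

[1] L. A. Belady, R. A. Nelson, G. S. Shedler, An anomaly in space-time characteristics of certain programs running in a paging machine, *Comm. ACM*, **12,** 6 (1969) 349–353.

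[2] M. A. Bender, R. Das, M. Farach-Colton, G. Tagliavini, An associativity threshold phenomenon in set-associative caches, arXiv:2304.04954, 2023.

[3] A. Borodin, R. El-Yaniv, *Online computation and competitive analysis*, Cambridge University Press, 1998.

[4] P. Cañones, B. Köpf, J. Reineke, On the incomparability of cache algorithms in terms of timing leakage, *Log. Methods Comput. Sci.*, **15,** 1 (2019), arXiv:1807.01240.

[5] F. J. Corbató, *A paging experiment with the Multics system*, Report MAC-M-384, MIT Project MAC, 1968.

[6] P. Fornai, A. Iványi, FIFO anomaly is unbounded, *Acta Univ. Sapientiae Inform.*, **2,** 1 (2010) 80–89, arXiv:1003.1336.

[7] R. L. Mattson, J. Gecsei, D. R. Slutz, I. L. Traiger, Evaluation techniques for storage hierarchies, *IBM Syst. J.*, **9,** 2 (1970) 78–117.

[8] J. Reineke, D. Grund, Relative competitive analysis of cache replacement policies, in: *Proc. LCTES 2008*, ACM, pp. 51–60.

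[9] D. D. Sleator, R. E. Tarjan, Amortized efficiency of list update and paging rules, *Comm. ACM*, **28,** 2 (1985) 202–208.

[10] N. E. Young, The k-server dual and loose competitiveness for paging, *Algorithmica*, **11,** 6 (1994) 525–541.

[11] Y. Zheng, J. Yang, SR-Gadgets: Make scan-resistant caching practical, arXiv:2609.30468, 2026.
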